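\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\tw}{{\rm tw}}
\newcommand{\pw}{{\rm pw}}
\newcommand{\vc}{{\rm vc}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\ME}{\textsc{Max Egalitarian}}

\title{A Simpler Hardness Proof for Egalitarian Welfare in\\ Symmetric Hedonic Games on Series-Parallel Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additively separable hedonic game, a maximum egalitarian partition is one whose worst-off agent has the largest possible utility. Hanaka, Kiya, Maei and Ono proved that finding such a partition is weakly NP-hard for symmetric games on series-parallel graphs of pathwidth at most $4$, and hence at treewidth $2$. We give a simpler proof, which also lowers the pathwidth to $3$. Where their reduction attaches a precisely weighted triangle to each item, ours attaches one heavy leaf, and the converse direction examines only two agents. A second short reduction gives weak NP-hardness for symmetric games on series-parallel graphs with pathwidth at most $2$ and vertex cover number at most $4$. Unless P${}={}$NP, neither of these two bounds can be lowered for symmetric games on planar graphs.
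\end{abstract}

\section{Introduction}
This paper gives a short proof that egalitarian welfare is hard to maximize in symmetric hedonic games of treewidth $2$.

A hedonic game asks how to divide agents into groups, called \emph{coalitions}, when each agent cares only about who is in its own group. In an \emph{additively separable hedonic game} (ASHG), the agents are the vertices of a weighted graph, and an agent collects the weights of the edges leading to the other members of its coalition. The game is \emph{symmetric} when any two agents value each other equally. The problem \ME{} asks for a partition that makes the smallest utility as large as possible.

Aziz, Brandt and Seedig~\cite{ABS} showed that \ME{} is strongly NP-hard, using asymmetric games. Hanaka, Kiya, Maei and Ono~\cite{HKMO} then studied ASHGs on sparse graphs. Their headline result is that \ME{}, although tractable on trees, is already weakly NP-hard at treewidth $2$. Precisely, it is weakly NP-hard for symmetric games on series-parallel graphs of pathwidth at most $4$~\cite[Theorem~5]{HKMO}. This is the theorem that we reprove.

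The obstacle is symmetry. To encode \textsc{Partition} with numbers $a_1,\dots,a_n$ of sum $W$, one lets two mutually hostile \emph{hubs} compete for $n$ \emph{items}, where item $i$ is worth $a_i$ to either hub. Both hubs can reach $W/2$ exactly when the numbers split evenly. In a symmetric game, however, item $i$ gets only $a_i$ from its hub, so the minimum utility is decided by the items and not by the hubs.

Hanaka et al.\ resolve this by raising each item to exactly $W/2$. They make the numbers even and place item $i$ in a triangle with weights $W/4-a_i/2$, $W/4-a_i/2$ and $W/4+a_i/2$. They then argue that no triangle can be split, and that every triangle must join a hub. Is this exact balancing needed?

\subsection{Our contribution}
It is not. An item may have any utility above the threshold, so we give it a private leaf of weight $W$ (Theorem~\ref{thm:main}). This removes the item-dependent gadget weights, the parity normalization, and both arguments about where a gadget must lie. The only weights are the input numbers and $\pm W$. The graph has $2n+2$ vertices and $3n+1$ edges, against $3n+2$ and $5n+1$ in~\cite{HKMO}, and its pathwidth is at most $3$. The only hardness result we use is that of \textsc{Partition}.

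The remaining results are supplements, and the proof of Theorem~\ref{thm:main} does not depend on them. Instead of raising the $n$ items, one can lower the two hubs. This needs no item gadget at all, and gives pathwidth $2$ and vertex cover number $4$ in one graph (Theorem~\ref{thm:small}). It therefore implies both Theorem~5 and Theorem~6 of~\cite{HKMO}, which were proved with different graphs. We finish by showing that these two bounds are optimal for symmetric games on planar graphs, unless P${}={}$NP. Table~\ref{tb:results} compares the reductions. We do not revisit the other solution concepts or the treewidth algorithms of~\cite{HKMO}.

\begin{table}[tbp]
\centering
\caption{Weak NP-hardness of symmetric \ME{}, by reduction from \textsc{Partition} with $n$ numbers}
\label{tb:results}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Graph class & Agents & Reference\\ \hline
series-parallel, $\pw\le 4$ & $3n+2$ & \cite[Th.~5]{HKMO}\\
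2-apex, $\vc\le 4$ & $n+4$ & \cite[Th.~6]{HKMO}\\ \hline
\textbf{series-parallel}, $\pw\le 3$ & $2n+2$ & [Th.~\ref{thm:main}]\\
\textbf{series-parallel}, $\pw\le 2$, $\vc\le 4$ & $n+8$ & [Th.~\ref{thm:small}]\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
Hostile hubs competing for items go back to Aziz et al.~\cite[Theorem~2]{ABS}. In their reduction an item values every hub at $W$, while a hub values item $i$ at $a_i$. With two hubs, this already gives hardness at treewidth $2$ for asymmetric games. Our leaf supplies the same surplus through a symmetric edge. The undirected graph on the hubs and items is taken from Hanaka et al.~\cite{HKMO}, up to the size of its negative weight. A converse direction that looks only at the hubs also appears in their proof of Theorem~6, on a graph containing $K_{4,n}$.

Bodlaender, Hanaka and Otachi~\cite{BHO} show that the decision version of \ME{} with unary weights is XNLP-complete when parameterized by pathwidth and XALP-complete when parameterized by treewidth. They too use pendant helpers to shift utilities. Their helpers are attached to the hubs, and their games are asymmetric.

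Fioravantes, Gahlawat, Melissinos and Schierreich~\cite[Theorem~3.2]{FGMS} study individual rationality with a prescribed number of coalitions. They use a negative edge inside a coalition as a debt that the items must repay. Theorem~\ref{thm:small} uses the same device, but enforces the debt by a vertex of degree two and not by a constraint on the number of coalitions.

\section{Preliminaries}
Graphs are finite and undirected, and all weights are integers written in binary. \emph{Weakly NP-hard} means NP-hard under this encoding.

\subsection{Hedonic game}
A symmetric ASHG is a graph $G=(V,E,w)$ with a weight $w_{uv}=w_{vu}$ on each edge. The vertices are the \emph{agents}, and the parts of a partition $\PP$ of $V$ are its \emph{coalitions}. The \emph{utility} of $u$ under $\PP$ is the sum of $w_{uv}$ over the neighbors $v$ of $u$ in the coalition of $u$. \ME{} asks for a partition maximizing the minimum utility.

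We call a partition \emph{$\tau$-good} if every agent has utility at least $\tau$. An optimal partition reveals whether a $\tau$-good one exists, so it suffices to prove hardness of this decision problem.

\subsection{Graph classes and parameters}
A \emph{tree decomposition} of $G$ is a tree whose nodes carry subsets of $V$, called \emph{bags}. The two ends of every edge must share a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one. The \emph{treewidth} $\tw(G)$ is the least width of a tree decomposition, and the \emph{pathwidth} $\pw(G)$ is the least width of one whose tree is a path. The \emph{vertex cover number} $\vc(G)$ is the least size of a vertex set meeting every edge.

As in~\cite{HKMO}, the \emph{series-parallel} graphs are the graphs of treewidth at most $2$. They are planar. In particular they are \emph{2-apex}, that is, planar after the deletion of at most two vertices.

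\subsection{Source problem}
Both reductions start from the following NP-complete problem~\cite{GJ}. For $I\subseteq\{1,\dots,n\}$, write $a(I)=\sum_{i\in I}a_i$.
\begin{itemize}
\item \textsc{Partition}: The input is a list of $n\ge2$ positive integers $a_1,\dots,a_n$ with sum $W$. Is there a set $I$ with $a(I)=W/2$?
\end{itemize}

\section{Max Egalitarian}

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[ag/.style={circle,draw,inner sep=0pt,minimum size=6mm},font=\small]
\node[ag] (s) at (0,1.6) {$s$};
\node[ag] (t) at (0,-1.6) {$t$};
\node[ag] (v1) at (1.5,0) {$v_1$};
\node[ag] (l1) at (2.9,0) {$\ell_1$};
\node at (4,0) {$\cdots$};
\node[ag] (vn) at (5.8,0) {$v_n$};
\node[ag] (ln) at (7.2,0) {$\ell_n$};
\draw (s) -- node[left] {$-W$} (t);
\draw (s) -- node[right] {$a_1$} (v1);
\draw (t) -- node[right] {$a_1$} (v1);
\draw (s) -- node[above] {$a_n$} (vn);
\draw (t) -- node[below] {$a_n$} (vn);
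\draw (v1) -- node[above] {$W$} (l1);
\draw (vn) -- node[above] {$W$} (ln);
\end{tikzpicture}
\caption{The graph $G$ of Theorem~\ref{thm:main}.}
\label{fig:main}
\end{figure}

\begin{theorem}\label{thm:main}
Symmetric \ME{} is weakly NP-hard on series-parallel graphs of pathwidth at most $3$.
\end{theorem}
\begin{proof}
From an instance of \textsc{Partition}, build a graph $G$ with two hubs $s,t$ and, for each $i$, an item $v_i$ and a leaf $\ell_i$ (Fig.~\ref{fig:main}). Its edges and weights are
\[
w_{sv_i}=w_{tv_i}=a_i,\qquad w_{v_i\ell_i}=W,\qquad w_{st}=-W.
\]
This takes polynomial time. The path of bags $\{s,t,v_i,\ell_i\}$, $i=1,\dots,n$, shows $\pw(G)\le3$. The path of bags $\{s,t,v_i\}$, with a bag $\{v_i,\ell_i\}$ attached to the $i$th one, shows $\tw(G)\le2$. We claim that $G$ has a $W/2$-good partition exactly when some $I$ has $a(I)=W/2$.

Given such an $I$, let one coalition be $\{s\}\cup\{v_i,\ell_i : i\in I\}$, and let all other agents form a second one. Each hub gets $W/2$, and everyone else gets at least $W$.

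Conversely, take a $W/2$-good partition. The hubs are in different coalitions, since otherwise $s$ would get at most $W-W=0$. Their utilities are therefore $a(I)$ and $a(J)$ for disjoint sets $I$ and $J$. Both are at least $W/2$ and their sum is at most $W$, so $a(I)=W/2$.
\end{proof}

This completes the proof of~\cite[Theorem~5]{HKMO}. We now turn to the smallest parameter values at which hardness holds. The next reduction leaves the items bare and charges each hub a debt, so that the threshold drops to $2$.

\begin{theorem}\label{thm:small}
Symmetric \ME{} is weakly NP-hard on series-parallel graphs that have both pathwidth at most $2$ and vertex cover number at most $4$.
\end{theorem}
\begin{proof}
From an instance of \textsc{Partition}, build in polynomial time a graph $G'$ with hubs $s,t$, items $v_1,\dots,v_n$, and three more vertices $x_h,y_h,z_h$ for each hub $h\in\{s,t\}$. Its edges and weights are
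\[
w_{hv_i}=2a_i,\quad w_{st}=-2W,\quad
w_{hx_h}=w_{x_hy_h}=1,\quad w_{hy_h}=1-W,\quad w_{y_hz_h}=W.
\]
The set $\{s,t,y_s,y_t\}$ is a vertex cover. The path of bags
\[
\{z_s,y_s\},\ \{y_s,x_s,s\},\ \{s,t,v_1\},\ \dots,\ \{s,t,v_n\},\ \{t,x_t,y_t\},\ \{y_t,z_t\}
\]
shows $\tw(G')\le\pw(G')\le2$. We claim that $G'$ has a $2$-good partition exactly when some $I$ has $a(I)=W/2$.

Given such an $I$, take the coalition $\{s,x_s,y_s,z_s\}\cup\{v_i:i\in I\}$ and its complement. Each hub $h$ and each $y_h$ gets $W+1+(1-W)=2$. Moreover, $x_h$ gets $2$, $z_h$ gets $W\ge2$, and $v_i$ gets $2a_i\ge2$.

Conversely, in a $2$-good partition, $x_h$ is with both of its neighbors $h$ and $y_h$. Thus $h$ receives $2-W$ in total from $x_h$ and $y_h$. The hubs are apart, since otherwise $s$ would get at most $2W-2W+(2-W)<2$. Their utilities are therefore $2a(I)+2-W$ and $2a(J)+2-W$ for disjoint sets $I$ and $J$. Hence $a(I),a(J)\ge W/2$, and so $a(I)=W/2$.
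\end{proof}

Unless P${}={}$NP, pathwidth $2$ cannot be lowered, because a graph of pathwidth at most $1$ is a forest. As noted in~\cite[Theorem~8]{HKMO}, one can then delete the negative edges and use the components as coalitions. Every agent collects all of its positive edges and none of its negative ones, which is optimal.

The next proposition gives the matching statement for the vertex cover number on planar graphs. It also explains why both reductions add vertices to the hubs and items: on those alone, the problem is easy for every choice of symmetric weights.

\begin{proposition}\label{prop:vc3}
Symmetric \ME{} is solvable in polynomial time on planar graphs of vertex cover number at most $3$.
\end{proposition}
\begin{proof}
The partition into singletons is $0$-good. By binary search, it thus suffices to find a $\tau$-good partition, if one exists, for a given integer $\tau\ge1$. Find a vertex cover $U$ with $|U|\le3$ by exhaustive search. Since $V\setminus U$ is independent, every coalition of a $\tau$-good partition meets $U$.

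Call a coalition a \emph{star} if it contains exactly one vertex of $U$, its \emph{center}. As $|U|\le 3$, at most one coalition of a $\tau$-good partition is not a star. By symmetry of the weights, all members of a star get at least $\tau$ if and only if
\begin{itemize}
\item[$(*)$] the star has a member other than its center, and every such member is joined to the center by an edge of weight at least $\tau$.
\end{itemize}

A planar graph contains no $K_{3,3}$, so at most two vertices outside $U$ have degree $3$. Guess the partition of $U$, the coalitions of these vertices, and one non-center member of each star. There are $O(|V|^3)$ guesses. A guess determines the utility that each remaining vertex would get in each coalition. Put such a vertex in the non-star coalition if there is one and the vertex gets at least $\tau$ there. Otherwise put it in any star where it gets at least $\tau$, discarding the guess if there is none. Finally, test whether the result is $\tau$-good.

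Suppose that the guess agrees with a $\tau$-good partition $\PP$. Then it is not discarded, and the result arises from $\PP$ by moving some unguessed vertices out of their stars. Every star still satisfies $(*)$, because it keeps its guessed member. A vertex moved to the non-star coalition gets at least $\tau$ there, has degree at most $2$, and is adjacent to its former center. It therefore has exactly one edge into its new coalition, and this edge is positive. So no original member of that coalition loses utility, and the result is $\tau$-good.
\end{proof}

\end{document}
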